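# Learning minimax procedures in nonparametric models: A coarse approximation and a bounded number of rounds suffice

Claude

*Autonomous unpublished manuscript*

Adversarial Monte Carlo meta-learning constructs minimax procedures by having a statistician play against Nature on simulated data. Its proposers left open how to carry it out in nonparametric models. We answer this question for prediction under Kullback-Leibler risk and for estimation of a Gaussian mean under squared error. When a small random fraction of the data is discarded, the root risk of every Bayes procedure becomes Lipschitz in the true distribution, with a constant free of the sample size and the dimension. As a result, an approximating model whose error is a small multiple of the estimation error determines the minimax risk to within a factor 1 + ε. The same device lets Nature take steps proportional to the sample size. In convex models with polynomial entropy growth, an alternating algorithm then reaches 1 + ε times the finite-sample minimax risk in a number of rounds that does not depend on the sample size. For binary prediction over Hölder classes, the whole construction runs in polynomial time.

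## INTRODUCTION

### Motivation and background

In nonparametric statistics, an optimal procedure usually means one with the optimal rate of convergence. The minimax risk itself is known for few models, and then only asymptotically and through a calculation tailored to the model (*1*–*3*).

Luedtke, Carone, Simon, and Sofrygin (*4*) proposed replacing such calculations by computation. In their adversarial Monte Carlo meta-learning (AMC), a procedure is trained against an adversary until its maximal risk is nearly minimal at the sample size in hand. They identified two obstacles. First, they could implement AMC only in parametric models, and they suggested approximating a larger model by a rich parametric one. Second, training was very expensive.

Both obstacles look severe for nonparametric models. Suppose that a Sobolev ellipsoid of smoothness $s$ is truncated after a multiple of $n^{1/(2s+1)}$ coefficients, which suffices for the optimal rate. The next coefficient can still be far larger than $n^{-1/2}$. The full model then produces datasets that the truncated model essentially never produces, so good performance in training says nothing about performance on them. Moreover, if $R_n$ is the minimax risk, a nearly least favorable prior needs a number of support points that is exponential in $nR_n$, and $nR_n$ is typically a power of $n$.

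### Existing work on computing minimax procedures

The algorithms of Nelson (*5*) and Kempthorne (*6*) build an unfavorable prior by adding support points. The guarantee in (*4*) is for a subgradient method that must nearly maximize the risk over the model at every step, a task called interrogation there. Its constants depend on the model and the sample size. Gupta *et al.* (*7*) obtain iteration bounds that are polynomial in the dimension, given maximization and Bayes oracles. Mirror ascent over $N$ distributions reaches additive error $\Delta$ in order $\Delta^{-2}\log N$ steps (*8*, *9*). For a fixed relative error in a nonparametric model, this is at least of order $n/R_n$. Qiu and Luedtke (*10*) treat general models and prove convergence along increasingly fine grids, but their theorem does not say how fine a grid must be.

For logarithmic loss, the minimax risk is a conditional channel capacity (*11*, *12*). Vituri and Feder (*13*) compute it with an extension of the Arimoto-Blahut iteration (*14*, *15*). Our algorithm belongs to this family, and our count of its rounds adapts Arimoto's argument. Averaging Bayes predictors over sample sizes is also classical. It gives optimal rates from nets or from prior mass conditions (*16*, *17*), but these results lose constant factors. Block decompositions were used by Low (*18*) to bound minimax constants.

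### Contributions and organization of this article

We show that both obstacles can be removed for prediction by randomizing the sample size slightly.

1. The square root of the resulting minimax value is Lipschitz in the Hausdorff distance between models (Theorem 1). A sieve at the scale used to obtain optimal rates therefore also determines the sharp constant, and Bayes procedures trained on it transfer to the full model.
2. An alternating algorithm that never interrogates the procedure is $(1+\varepsilon)$-minimax after order $H/(\varepsilon^2nR_n)$ rounds, where $H$ is the entropy of the sieve (Theorem 2 and Corollary 1). In the usual nonparametric models this number is bounded in $n$.
3. Both statements hold for Gaussian point estimation in any dimension (Theorem 3). For binary prediction over Hölder classes, they give a polynomial-time algorithm (Theorem 4).

Theorems 1 and 2 assume no smoothness, convexity, or product structure. To our knowledge, neither the Lipschitz property nor an iteration bound free of the sample size was known. We next fix notation and then state the results. Pseudocode and proofs are in Materials and Methods.

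### Prediction and the minimax principle

Let $\mu$ be a probability measure on a standard Borel space. Let $\mathcal M$ consist of the distributions $P$ whose densities $p$ lie between two fixed positive constants with ratio $B$. We use the Hellinger distance $h(P,P')=\|\sqrt p-\sqrt{p'}\|_{L^2(\mu)}$.

A procedure $T$ maps independent draws $X=(X_1,\dots,X_n)$ from $P$ to a distribution. Its risk and the minimax risk of a model $\mathcal P\subset\mathcal M$ are

$$\mathcal R(T,P)=\mathrm E_P\,\mathrm{KL}(P\,\|\,T(X)),\qquad R_n(\mathcal P)=\inf_T\sup_{P\in\mathcal P}\mathcal R(T,P).$$

This covers density estimation. It also covers the binary prediction setting of (*4*), in which covariates have a known distribution $Q$ and the regression function takes values in $[0.1,0.9]$. The loss is then the Bernoulli divergence integrated against $Q$.

For a prior $\Pi$ on $\mathcal M$, let $\hat p^{\,\Pi}_t$ be the posterior mean of $p$ given $X_1,\dots,X_t$. This is the Bayes predictor. Write $r_t(\Pi,P)$ for its risk at $P$, and $b_t(\Pi)=\int r_t(\Pi,P)\,d\Pi(P)$ for its Bayes risk.

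A model is star-shaped if, for some $P_*$ in it, it contains $uP+(1-u)P_*$ for all its members $P$ and all $u\in[0,1]$. Convex models are star-shaped. So are sparse, low-rank, and neural network classes that are closed under shrinkage toward a fixed member.

## RESULTS

### Approximating a nonparametric model

Fix an integer $k\ge3$. Draw $U\sim\mathrm{Beta}(k+1,3)$ and then $\tau\sim\mathrm{Binomial}(n,U)$, and let $w_t=\Pr(\tau=t)$. Using only the first $\tau$ observations discards a fraction $3/(k+4)$ of the data on average. Define

$$r(\Pi,P)=\sum_{t=0}^n w_t\,r_t(\Pi,P),\qquad b(\Pi)=\sum_{t=0}^n w_t\,b_t(\Pi),\qquad V(\mathcal P)=\sup_\Pi b(\Pi),$$

where the supremum is over countably supported priors on $\mathcal P$. Two constants appear throughout:

$$L=3(k+2)\sqrt{2+\log B},\qquad \eta=\frac{n+k+3}{k+3}.$$

The first result shows that the randomization costs little.

**Result 1.** For every model, $V(\mathcal P)\le \mathrm E\,R_\tau(\mathcal P)$. If $\mathcal P$ is star-shaped, then

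$$V(\mathcal P)\le(1+12B/k)\,R_n(\mathcal P).\tag{1}$$

The next result shows what it gains.

**Theorem 1 (Stability of Bayes procedures and of the minimax value).** For every $n$, every prior $\Pi$, and all $P,P'\in\mathcal M$,

$$\left|\sqrt{r(\Pi,P)}-\sqrt{r(\Pi,P')}\right|\le L\,h(P,P').\tag{2}$$

If $h(P,\mathcal P)\le\delta$ for $\Pi$-almost every $P$, then

$$\sqrt{b(\Pi)}\le\sqrt{V(\mathcal P)}+L\delta.\tag{3}$$

In particular, $\sqrt V$ is $L$-Lipschitz in the Hausdorff distance between models.

The important feature is that $L$ does not depend on $n$. A comparison of the laws of two samples is informative only when $h(P,P')$ is at most of order $n^{-1/2}$. Equation 2 remains informative up to the much larger scale $\sqrt{R_n}$, at which the two laws are almost mutually singular.

### Constructing an optimal procedure in a bounded number of rounds

Algorithm 1 alternates between two moves. The statistician adopts the Bayes predictors for the current prior $\Pi_j$. Nature then multiplies the prior by $\exp\{\eta\,r(\Pi_j,P)\}$ and renormalizes. The output $T$ averages the predictors over the $K$ rounds and over $\tau$. By convexity of the loss,

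$$\mathcal R(T,P)\le\rho(P):=\frac1K\sum_{j=1}^K r(\Pi_j,P).\tag{4}$$

We allow two refinements. The risks may be evaluated with error at most $\zeta$, for example by simulation. The initial prior may also be a countable mixture $\sum_i\omega_i\Pi_1^i$, with one component for each candidate model. In that case Nature updates each component and leaves the weights $\omega_i$ fixed.

We say that component $i$ approximates a model $\mathcal P$ if, for some $\delta\ge0$ and $H\ge0$, the following conditions hold.

A1) $h(P',\mathcal P)\le\delta$ for $\Pi_1^i$-almost every $P'$.

A2) $\Pi_1^i\{P':h(P,P')\le\delta\}\ge e^{-H}$ for every $P\in\mathcal P$.

The uniform prior on a $\delta$-net of $\mathcal P$ with $e^H$ points satisfies both. Continuous priors on a parametric sieve are also allowed.

**Theorem 2 (Finite-sample guarantee for the alternating algorithm).** For every component $i$ and model $\mathcal P$ satisfying A1 and A2, and every $P\in\mathcal M$,

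$$\sqrt{\rho(P)}\le\left[\left(\sqrt{V(\mathcal P)}+L\delta\right)^2+\frac{H}{\eta K}+\frac{\log(1/\omega_i)}{\eta}+2\zeta\right]^{1/2}+L\{\delta+h(P,\mathcal P)\}.\tag{5}$$

With a single component and $\zeta=0$, the Bayes risks $b(\Pi_j)$ are nondecreasing in $j$, and

$$\sup_{P\in\mathcal P}\sqrt{\rho(P)}\le\left[b(\Pi_{K+1})+\frac H{\eta K}\right]^{1/2}+L\delta.\tag{6}$$

Equation 6 bounds the maximal risk over an infinite-dimensional model by an average over the training model. The monotonicity means that, in this exact form of the algorithm, Nature cannot lose ground by collapsing onto an easy prior, as the generator networks in (*4*) sometimes did.

**Corollary 1 (Nearly minimax procedures at every sample size).** Let $\mathcal P$ be star-shaped with $R=R_n(\mathcal P)>0$, and let $0<\varepsilon\le1$. Take $k=\lceil48B/\varepsilon\rceil$, $\zeta=0$, and a single initial prior satisfying A1 and A2. If

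$$\delta\le\frac{\varepsilon\sqrt R}{16L},\qquad K\ge\frac{4H}{\varepsilon\eta R},$$

then

$$\sup_{P\in\mathcal P}\mathcal R(T,P)\le(1+\varepsilon)\,R_n(\mathcal P).\tag{7}$$

Suppose in addition that the Hellinger $\delta$-entropy of $\mathcal P$ is at most $C_0\delta^{-a}$ and that $R_n(\mathcal P)\ge c_0n^{-2/(2+a)}$. Then $K=\lceil C\varepsilon^{-2-2a}\rceil$ rounds on a net with $H\le C\varepsilon^{-2a}nR$ suffice for every $n$. The constant $C$ depends only on $a$, $B$, $c_0$, and $C_0$.

The lower bound on $R_n$ holds whenever the entropy is of exact order $\delta^{-a}$ (*16*). This includes the standard Hölder, Sobolev, monotone, and bounded-variation classes. The value of $R$ need not be known, because any lower bound on it can be used to choose $\delta$ and $K$.

The size of the net cannot be improved in order. A model with $N$ points has minimax risk at most $(\log N)/(n+1)$, as one sees by averaging the predictors of the uniform prior over $t=0,\dots,n$ (*16*). A finite model that retains even half of the minimax risk therefore has $\log N\ge(n+1)R/2$. For the same reason, an algorithm that starts from a point mass and adds one support point per iteration needs about $e^{nR/2}$ iterations before its Bayes risk can reach $R/2$.

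### Point estimation in Gaussian noise

Suppose now that we observe a draw from $N(\theta,I_d/n)$, where $\theta$ lies in a bounded set $\Theta\subset\mathbb R^d$, and that the loss is $\|T-\theta\|^2$. By adjoining an independent Brownian bridge, we may suppose that $X_t=t\theta+W_t$ is observed for $0\le t\le n$, with $W$ a standard Brownian motion. Let $r_t(\Pi,\theta)$ be the risk of the posterior mean given $X_t$. Define $r$, $b$, and $V$ by averaging over $\tau=nU$. Priors have bounded support.

**Theorem 3 (Dimension-free guarantees under squared error).** In this setting, Result 1, Theorems 1 and 2, and Corollary 1 hold with the Euclidean distance in place of $h$ and with

$$B=1,\qquad L=2(k+2),\qquad \eta=\frac n{2(k+3)}.$$

This setting also shows why the sample size is randomized. Let $\Theta_z=\{ze_1,\dots,ze_d\}$, fix a small $\gamma>0$, and let $d\to\infty$. The minimax risk is $o(z^2)$ if $nz^2=2(1+\gamma)\log d$, and it is $\{1-o(1)\}z^2$ if $nz^2=2(1-\gamma)\log d$ (*19*). The two sets are at distance of order $\gamma z$. Thus the root minimax risk at a single sample size has no dimension-free Lipschitz constant.

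### A polynomial-time implementation

A round of Algorithm 1 involves integrating over the training model, and direct summation costs a multiple of $e^H$. Product priors avoid this cost, because the algorithm preserves product structure. Smoothness classes are not products, but Theorem 1 allows us to approximate them by products.

Write $s=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. Let $\mathcal F$ consist of the functions $f$ on the $d$-dimensional unit torus such that $0.1\le f\le0.9$ and

$$|\partial^\beta f(x)-\partial^\beta f(y)|\le A|x-y|^\alpha\quad\text{whenever }|\beta|=m.$$

We identify $f$ with the law of a covariate $W\sim Q$ and a binary outcome with conditional mean $f(W)$. Assume that $Q$ has a density bounded above and away from zero. We count real arithmetic, exponentials, logarithms, and draws from $Q$ or from the uniform distribution as single operations.

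**Theorem 4 (Polynomial-time learning over Hölder classes).** Fix $s$, $d$, $A$, $Q$, and $\varepsilon>0$. There is a randomized algorithm that, given any $n$, runs in time polynomial in $n$ and returns a predictor $T$ that can be evaluated in polynomial time. With probability at least $1-2^{-n}$,

$$\sup_{f\in\mathcal F}\mathcal R(T,f)\le(1+\varepsilon)\,R_n(\mathcal F).$$

The predictor is an average of simple networks. Each sums log-likelihood features over the observations, adds biases, and applies a softmax layer followed by a linear readout. Training changes only the biases.

## DISCUSSION

For prediction, the strategy suggested in (*4*) of training on a parametric approximation is valid at every sample size, provided that the statistician plays Bayes procedures averaged over a narrow range of sample sizes. Exact constants then require a sieve of the same order of entropy as optimal rates do, together with a bounded number of updates of the prior.

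Several limitations remain. Like the convergence theorem in (*4*), Theorem 2 concerns an algorithm in function space. It uses the likelihood and exact Bayes predictors, and it does not show that a generic network fitted by stochastic gradients inherits Eq. 2. Outside Theorem 4, a round may be expensive, and the degree of the polynomial in Theorem 4 grows as $\varepsilon$ decreases. Finally, our results concern global losses. They do not settle the construction of minimax estimators or confidence intervals for a single functional in a semiparametric model.

## MATERIALS AND METHODS

### Pseudocode for the alternating algorithm

**Algorithm 1.** Alternating play with a randomized sample size.

1. **initialize** priors $\Pi_1^i$ and positive weights $\omega_i$ that sum to one.
2. **for** $j=1$ to $K$ **do** steps 3 to 5.
3. Set $\Pi_j=\sum_i\omega_i\Pi_j^i$ and form the predictors $\hat p_t^{\,\Pi_j}$.
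4. Obtain a function $\tilde r_j$ that is within $\zeta$ of $r(\Pi_j,\cdot)$ on the support of $\Pi_j$.
5. For each $i$, set $d\Pi^i_{j+1}=e^{\eta\tilde r_j}\,d\Pi^i_j/Z^i_j$, where $Z_j^i$ is the normalizing constant.
6. **return** $T=K^{-1}\sum_{j=1}^K\sum_{t=0}^n w_t\,\hat p_t^{\,\Pi_j}$.

### Technical results for prediction

Lemma 1 gives two properties of the weights. One controls the dependence of the risk on the true distribution. The other controls its dependence on the prior, through Lemma 2. Lemma 3 trades observations for shrinkage.

**Lemma 1.** With $w_{n+1}=0$,

$$\max_t w_t\le\frac1\eta,\qquad \Lambda^2:=\sum_{t=0}^n\frac{(t+1)^2(w_t-w_{t+1})^2}{w_t}\le3(k+2)^2.$$

*Proof.* The beta integral gives

$$w_t=\binom{t+k}{k}\binom{n-t+2}{2}\Big/\binom{n+k+3}{k+3}.$$

This is the probability that $t+k+1$ is the $(k+1)$th smallest element of a uniformly chosen subset of $\{1,\dots,n+k+3\}$ of size $k+3$. It is at most the probability that $t+k+1$ belongs to the subset, which is $1/\eta$.

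For $0\le t\le n$,

$$(t+1)\left(1-\frac{w_{t+1}}{w_t}\right)=\frac{2(t+k+1)}{n-t+2}-k.$$

Therefore

$$\Lambda^2\le k^2+4\sum_{t=0}^n w_t\frac{(t+k+1)(t+k+2)}{(n-t+2)(n-t+1)}=k^2+2(k+1)(k+2),$$

where we used $\sum_{t=0}^n\binom{t+k+2}{k+2}=\binom{n+k+3}{k+3}$. ∎

**Lemma 2.** For any priors $\Pi$ and $\Pi'$,

$$\int r(\Pi,P)\,d\Pi'(P)\le b(\Pi')+\mathrm{KL}(\Pi'\|\Pi)/\eta.$$

*Proof.* Let $q_t=\int p^{\otimes t}d\Pi$, and define $q'_t$ similarly. Because $\hat p_t^{\,\Pi'}$ is the posterior mean under $\Pi'$,

$$\int r_t(\Pi,P)\,d\Pi'(P)-b_t(\Pi')=\mathrm E_{q'_t}\,\mathrm{KL}\big(\hat p_t^{\,\Pi'}\,\|\,\hat p_t^{\,\Pi}\big)\ge0.$$

By the chain rule, these terms sum over $t=0,\dots,n$ to $\mathrm{KL}(q'_{n+1}\|q_{n+1})$. By data processing, this is at most $\mathrm{KL}(\Pi'\|\Pi)$. Now use $w_t\le1/\eta$. ∎

**Lemma 3.** Fix $P_*\in\mathcal M$ and $u\in(0,1]$. Write $p^u=up+(1-u)p_*$, and let $\Pi^u$ be the image of $\Pi$ under this map. If $S\sim\mathrm{Binomial}(n,u)$, then

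$$b_n(\Pi)\le\mathrm E\,b_S(\Pi)\le c(u)\,b_n(\Pi^u),\qquad c(u)=\frac{u+(1-u)B}{u^2}.$$

*Proof.* The first inequality holds because Bayes risks do not increase with the sample size.

From $S$ observations drawn from $P$, we can generate $n$ independent observations from $P^u$ by adding $n-S$ draws from $P_*$ and permuting at random. Let $\hat p$ be the posterior mean of $p$ given this new sample. It is a randomized procedure based on $S$ observations, so its average risk under $\Pi$ is at least $\mathrm E\,b_S(\Pi)$. Also, $\hat p^{\,u}$ is the Bayes predictor for $\Pi^u$.

It remains to show that $\mathrm{KL}(p\|q)\le c(u)\,\mathrm{KL}(p^u\|q^u)$ on $\mathcal M$. Taylor's formula gives

$$\mathrm{KL}(p\|q)=\int_0^1(1-x)\int\frac{(p-q)^2}{q+x(p-q)}\,d\mu\,dx.$$

Passing to $(p^u,q^u)$ multiplies the numerator by $u^2$ and the denominator by at most $u+(1-u)B$. ∎

*Proof of Result 1.* The first claim follows from $b_t(\Pi)\le R_t(\mathcal P)$. If $\mathcal P$ is star-shaped about $P_*$, then $\Pi^u$ is again a prior on $\mathcal P$. Applying Lemma 3 conditionally on $U$ gives $b(\Pi)\le\mathrm E\,c(U)\,R_n(\mathcal P)$. For $k\ge3$,

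$$\mathrm E\,c(U)=\frac{k+3}{k}+\frac{3B(k+3)}{k(k-1)}\le1+\frac{12B}k.\qquad∎$$

*Proof of Theorem 1.* We first record a standard moment bound. For real $z$,

$$z+e^{-z}-1\ge\frac{z^2}{2+\max(z,0)}.$$

For $z\le0$ this follows from the exponential series, and for $z\ge0$ it is equivalent to $\tanh(z/2)\le z/2$. Taking $z=\log(p/q)$ and integrating against $p$ gives

$$\int p\log^2(p/q)\,d\mu\le(2+\log B)\,\mathrm{KL}(p\|q),\qquad p,q\in\mathcal M.\tag{8}$$

Let $v=p'-p$ and $p_x=p+xv$ for $0\le x\le1$. With $q_t$ as in Lemma 2, define

$$F_t(x)=\mathrm{KL}(p_x^{\otimes t}\,\|\,q_t),\qquad F_0=0.$$

Abbreviate $r_t(x)=r_t(\Pi,P_x)$ and $r(x)=r(\Pi,P_x)$. The chain rule gives $r_t=F_{t+1}-F_t$. Summation by parts then gives

$$r(x)=\sum_{t=0}^n(w_t-w_{t+1})F_{t+1}(x).\tag{9}$$

All densities are bounded above and away from zero, so we may differentiate under the integral sign. Since $\int v\,d\mu=0$ and $q_{t+1}$ is symmetric in its arguments,

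$$F'_{t+1}(x)=(t+1)\int(p_x^{\otimes t}\otimes v)\log\frac{p_x^{\otimes(t+1)}}{q_{t+1}}\,d\mu^{\otimes(t+1)}.$$

The logarithm is the sum of $\log(p_x^{\otimes t}/q_t)$, which does not involve the last argument, and $\log(p_x/\hat p_t^{\,\Pi})$, evaluated at the last argument. The first term integrates to zero against $v$. Hence

$$F'_{t+1}(x)=(t+1)\,\mathrm E_{P_x}\int v\log\frac{p_x}{\hat p_t^{\,\Pi}}\,d\mu.$$

Put $I(x)=\int v^2/p_x\,d\mu$. The Cauchy-Schwarz inequality and Eq. 8 give

$$|F'_{t+1}(x)|\le(t+1)\{(2+\log B)\,I(x)\,r_t(x)\}^{1/2}.$$

Insert this into Eq. 9 and apply the Cauchy-Schwarz inequality to the sum over $t$:

$$|r'(x)|\le\Lambda\{(2+\log B)\,I(x)\,r(x)\}^{1/2}.\tag{10}$$

Since $(\sqrt p+\sqrt{p'})^2\le p_x/\{x(1-x)\}$, we have $I(x)\le h(P,P')^2/\{x(1-x)\}$. Therefore $\int_0^1\sqrt{I(x)}\,dx\le\pi h(P,P')$. Integrate the derivative of $\sqrt{r+\iota}$ using Eq. 10, and let $\iota\downarrow0$. This proves Eq. 2 with the constant $(\pi/2)\Lambda\sqrt{2+\log B}$, which is at most $L$ by Lemma 1.

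For Eq. 3, fix $\iota>0$ and enumerate a countable dense subset of $\mathcal P$. Map $P\sim\Pi$ to the first member $P'$ of this subset within distance $\delta+\iota$, and let $\Pi'$ be the law of $P'$. Optimality of the Bayes predictors for $\Pi$, Eq. 2, and Minkowski's inequality give

$$\sqrt{b(\Pi)}\le\{\mathrm E\,r(\Pi',P)\}^{1/2}\le\{\mathrm E\,r(\Pi',P')\}^{1/2}+L(\delta+\iota)\le\sqrt{V(\mathcal P)}+L(\delta+\iota).$$

Let $\iota\downarrow0$. ∎

*Proof of Theorem 2.* By the form of Nature's update,

$$\log Z_j^i=\eta\int\tilde r_j\,d\Pi^i_{j+1}-\mathrm{KL}(\Pi^i_{j+1}\|\Pi^i_j).$$

The divergence is finite because $\tilde r_j$ is bounded. Since $\Pi_j\ge\omega_i\Pi_j^i$,

$$\mathrm{KL}(\Pi^i_{j+1}\|\Pi_j)\le\mathrm{KL}(\Pi^i_{j+1}\|\Pi^i_j)+\log(1/\omega_i).$$

Apply Lemma 2 with $\Pi'=\Pi^i_{j+1}$ and $\Pi=\Pi_j$. The divergences cancel, leaving

$$\log Z_j^i\le\eta\{b(\Pi^i_{j+1})+\zeta\}+\log(1/\omega_i).\tag{11}$$

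Fix $P_0\in\mathcal P$, and let $\rho_0$ be the infimum of $\rho$ over the closed ball of radius $\delta$ about $P_0$. Unrolling the updates and using A2,

$$\prod_{j=1}^KZ_j^i=\int\exp\Big(\eta\sum_{j=1}^K\tilde r_j\Big)d\Pi_1^i\ge\exp\{\eta K(\rho_0-\zeta)-H\}.$$

Together with Eq. 11, this gives

$$\rho_0\le\frac1K\sum_{j=1}^Kb(\Pi^i_{j+1})+\frac H{\eta K}+\frac{\log(1/\omega_i)}\eta+2\zeta.\tag{12}$$

Every $\Pi^i_{j+1}$ is absolutely continuous with respect to $\Pi_1^i$. By A1 and Eq. 3, each Bayes risk in Eq. 12 is at most $(\sqrt{V(\mathcal P)}+L\delta)^2$. By Eq. 2 and Minkowski's inequality, $\sqrt\rho$ is $L$-Lipschitz, so

$$\sqrt{\rho(P)}\le\sqrt{\rho_0}+L\{\delta+h(P,P_0)\}.$$

Taking the infimum over $P_0$ proves Eq. 5.

With one component and $\zeta=0$, Jensen's inequality and Eq. 11 give $\eta\,b(\Pi_j)\le\log Z_j\le\eta\,b(\Pi_{j+1})$. This proves monotonicity, and Eq. 6 then follows from Eq. 12. ∎

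*Proof of Corollary 1.* By Eq. 1, $\sqrt V\le(1+\varepsilon/8)\sqrt R$. For $P\in\mathcal P$, the right side of Eq. 5 is therefore at most

$$\sqrt R\left[\{(1+3\varepsilon/16)^2+\varepsilon/4\}^{1/2}+\varepsilon/16\right]\le(1+3\varepsilon/8)\sqrt R.$$

Squaring and using Eq. 4 gives Eq. 7.

For the last claim, use a net at the largest permitted $\delta$, which is of order $\varepsilon^2\sqrt R$. The lower bound on $R$ shows that $R^{-a/2}$ is at most a constant times $nR$. Thus $H\le C\varepsilon^{-2a}nR$. The bound on $K$ follows because $1/\eta$ is at most a constant times $1/(\varepsilon n)$. ∎

### Technical results for Gaussian noise

*Proof of Theorem 3.* Let $w$ be the density of $nU$. It vanishes at $0$ and $n$. With $u=t/n$,

$$w(t)=\frac{k+3}n\binom{k+2}2u^k(1-u)^2\le\frac{k+3}n.$$

Moreover,

$$\Lambda^2:=\int_0^n\frac{t^2w'(t)^2}{w(t)}\,dt=\mathrm E\Big(k-\frac{2U}{1-U}\Big)^2\le k^2+2(k+1)(k+2)\le L^2.$$

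Let $q_t$ and $q'_t$ be the laws of $X_t$ under priors $\Pi$ and $\Pi'$. The mismatched estimation identity of Verdú and Weissman (*20*, *21*) states that

$$2\,\mathrm{KL}(q'_t\|q_t)=\int_0^t\Big\{\int r_y(\Pi,\theta)\,d\Pi'(\theta)-b_y(\Pi')\Big\}dy.\tag{13}$$

In any dimension, it follows from Girsanov's theorem, since the drift of $X$ in its own filtration is the posterior mean and $X_t$ is sufficient for the path up to time $t$. The integrand is nonnegative. Taking $t=n$ and using the bound on $w$ proves Lemma 2 with the stated $\eta$.

Now let $\Pi'$ be a point mass at $\theta$, and write $F_t(\theta)$ for the divergence in Eq. 13. Then $2F_t=\int_0^tr_y\,dy$, and integration by parts gives

$$r(\Pi,\theta)=-2\int_0^nw'(t)F_t(\theta)\,dt.$$

Directly from the Gaussian density,

$$F_t(\theta)=\frac{t\|\theta\|^2}2-\mathrm E\log\int\exp\Big(\langle\vartheta,t\theta+W_t\rangle-\frac{t\|\vartheta\|^2}2\Big)d\Pi(\vartheta).$$

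Thus $\nabla F_t(\theta)=t\,\mathrm E_\theta(\theta-\hat\theta_t)$, where $\hat\theta_t$ is the posterior mean. This has norm at most $t\sqrt{r_t}$. The Cauchy-Schwarz inequality gives $\|\nabla r\|\le2\Lambda\sqrt r$, which proves Eq. 2.

Finally, if $\Theta$ is star-shaped, shrink a prior toward the center by the factor $\sqrt u$. Rescaling shows that $b_{un}(\Pi)\le R_n(\Theta)/u$. Since $\mathrm E\,U^{-1}=1+3/k$, Eq. 1 follows. The proofs of Eq. 3, Theorem 2, and Corollary 1 used only these facts, Bayes optimality, and convexity of the loss. ∎

### Technical results for Hölder classes

*Proof of Theorem 4.* Put $\sigma=n^{-1/(2s+d)}$, so that $\sigma^{-d}/n=\sigma^{2s}$. Define the dilated classes

$$\mathcal F^\lambda=\tfrac12+(1+\lambda)(\mathcal F-\tfrac12).$$

We take $0<\lambda\le1/16$. All regression functions below then have values in $[0.05,0.95]$, so we may take $B=19$, and Hellinger distance is at most a constant times $L^2(Q)$ distance.

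The construction uses parameters $k$, $\lambda$, $\gamma\le1$, $M\ge1$, $K$, and $D$, chosen at the end independently of $n$. Constants $C$ depend only on $s$, $d$, $A$, and $Q$. Constants $C_M$ may also depend on $M$. We use two classical facts:

- $R_n(\mathcal F)\ge\sigma^{2s}/C$ (*16*).
- For $\xi\le1$, the restrictions of $\mathcal F^\lambda$ to a cube of side $\ell$ can be covered by $\exp\{C(\ell^d\xi^{-d/s}+\log(2/\xi))\}$ uniform-norm balls of radius $\xi$ (*22*).

It suffices to treat $n$ above a threshold that depends on the parameters. For each of the finitely many smaller $n$, Corollary 1 supplies a predictor specified by finitely many numbers, using a net of step functions.

Partition the torus into cubes $I$ of a common side $\ell$, with

$$D\sigma(\log n)^{1/d}\le\ell\le2D\sigma(\log n)^{1/d}.$$

*Step 1: Nets on the cubes.* We construct in polynomial time a list $\mathcal N_I\subset\mathcal F^\lambda$ that approximates every $f\in\mathcal F$ to within $\gamma\sigma^s$ uniformly on $I$, with

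$$\log|\mathcal N_I|\le C\{\gamma^{-d/s}(\ell/\sigma)^d+\log n\}=O(\log n).\tag{14}$$

Let $\xi$ be a small constant multiple of $\gamma\sigma^s$. Let $\mathcal G$ be the polytope of trigonometric polynomials of degree at most $N$ in each variable that satisfy the inequalities defining $\mathcal F$ on a fine grid. Fejér means preserve these inequalities. So, for $N$ polynomial in $n$, every $f\in\mathcal F$ is uniformly within $\xi$ of $\mathcal G$.

A polynomially fine grid also ensures that $\mathcal G\subset\mathcal F^\lambda$. Indeed, Bernstein's inequality then bounds derivatives of order $j\ge1$ by $(CN)^j$. Choose $\nu\le1$ of inverse polynomial size with $\nu(CN)^{m+2}\le\lambda A/2$. Rounding to the grid gives the range constraint, and it gives the Hölder bound with constant $(1+\lambda/2)A$ at distances at least $\nu$. At a smaller distance, a difference quotient of an $m$th derivative is within $\nu(CN)^{m+2}$ of the quotient over distance $\nu$ in the same direction. This gives the constant $(1+\lambda)A$. The slack also permits rounding the linear programs below to rational data.

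Next take a regular grid $G\subset I$ with mesh of order $\xi^{1/s}$, so that $|G|\le C\ell^d\xi^{-d/s}$. By Taylor's theorem and polynomial interpolation, members of $\mathcal F^\lambda$ that differ by at most $\xi'$ on $G$ differ by at most $C(\xi'+\xi)$ on $I$.

List the integer vectors $(z_x)_{x\in G}$ for which some $g\in\mathcal G$ satisfies $|g(x)-z_x\xi|\le\xi/2$ on $G$, and store one such $g$ for each vector. The stored functions have the required accuracy. A uniform-norm ball of radius $\xi$ accounts for at most $4^{|G|}$ vectors, which proves Eq. 14. The vectors can be found one coordinate at a time by linear programming. Every feasible partial vector extends to a complete one, so this takes polynomial time.

*Step 2: Training.* Choose a maximal subset of $\mathcal N_I$ that is $M\sigma^s$-separated on $G$, and assign each member of $\mathcal N_I$ to a nearest center. This gives $J_I$ clusters of uniform diameter at most $CM\sigma^s$ on $I$, with

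$$\log J_I\le C\{M^{-d/s}(\ell/\sigma)^d+\log n\}.\tag{15}$$

For training on $I$, replace each function by $1/2$ outside $I$. Run Algorithm 1 with the uniform priors on the clusters as equally weighted components, and with $\zeta=\gamma\sigma^{2s}\ell^d$.

Each required risk is the mean of $\log\{p(X')/\hat p_\tau(X')\}$ for a new observation $X'$. This variable is bounded by $\log19$ in absolute value. By Hoeffding's inequality, polynomially many fresh simulations per round give accuracy $\zeta$ for all cubes, rounds, and list members with probability at least $1-2^{-n}$. We work on this event.

The final predictor uses, on each cube, the predictor trained for that cube. Let $\Pi_j$ be the product over cubes of the priors from round $j$, viewed as a prior on piecewise-defined functions. The likelihood factorizes over cubes, so $r(\Pi_j,\cdot)$ is the sum of the corresponding risks on the cubes. The same additivity holds for $b$ under any product prior. In particular, Eq. 4 holds for the final predictor, and $\sqrt\rho$ is $L$-Lipschitz.

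Fix $f\in\mathcal F$. On each cube, choose $g_I\in\mathcal N_I$ within $\gamma\sigma^s$ of $f$, and let $\mathcal C_I$ be its cluster. Let $g$ equal $g_I$ on each $I$, and let $\mathcal C$ consist of all functions obtained by choosing one member of each $\mathcal C_I$. Product priors show that $\sum_IV(\mathcal C_I)\le V(\mathcal C)$.

Apply Theorem 2 to each $\mathcal C_I$ with $\delta=0$, and sum over the $\ell^{-d}$ cubes. Equations 14 and 15 give

$$\rho(g)\le V(\mathcal C)+\sigma^{2s}\left\{Ck\left(\gamma^{-d/s}/K+M^{-d/s}+D^{-d}\right)+2\gamma\right\}.\tag{16}$$

*Step 3: Joining the cubes.* Members of $\mathcal C$ may be discontinuous. We show that, for large $D$, each is within Hellinger distance $C_MD^{-1/4}\sigma^s$ of $\mathcal F^{2\lambda}$.

Let $u\in\mathcal C$ equal $u_I$ on $I$, and set $v_I=u_I-f$. Then $|v_I|\le C_M\sigma^s$ on $I$. Comparing $v_I$ with its Taylor polynomial on subcubes of side $\sigma$ gives

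$$|\partial^\beta v_I|\le C_M\sigma^{s-|\beta|}\quad\text{on }I,\qquad|\beta|\le m.$$

Put $\kappa=\sqrt{\sigma\ell}$, so that $\sigma/\kappa=\kappa/\ell\le D^{-1/2}$. Choose smooth cutoffs $0\le\chi_I\le1$ with $|\partial^\beta\chi_I|\le C\kappa^{-|\beta|}$ for $|\beta|\le m+1$. We require $\chi_I$ to vanish outside $I$ and within $\kappa$ of its boundary, and to equal one at points of $I$ at least $2\kappa$ from the boundary. Define

$$\tilde u=f+\sum_I\chi_Iv_I.$$

Pointwise, $\tilde u$ is a convex combination of $f$ and some $u_I$, so it satisfies the range constraint. For $|\beta|=m$, Leibniz's rule gives, on $I$,

$$\partial^\beta\tilde u=(1-\chi_I)\partial^\beta f+\chi_I\partial^\beta u_I+e_I,\qquad|e_I|\le C_M\sigma^\alpha,\quad|\nabla e_I|\le C_M\sigma^\alpha/\kappa.$$

In particular, $|\partial^\beta(\tilde u-f)|\le C_M\sigma^\alpha$ everywhere. We claim that

$$|\partial^\beta\tilde u(x)-\partial^\beta\tilde u(y)|\le\{(1+\lambda)A+C_M(\sigma/\kappa)^\alpha\}\,|x-y|^\alpha.$$

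For $|x-y|\ge\kappa$, this follows from the uniform bound just stated. For $|x-y|<\kappa$, either neither point is in the support of a cutoff, or both lie in the same cube $I$. The first case is immediate. In the second, the increment is a convex combination of the increments of $\partial^\beta f$ and $\partial^\beta u_I$, plus

$$\{\chi_I(x)-\chi_I(y)\}\,\partial^\beta v_I(y)+e_I(x)-e_I(y).$$

This remainder is at most $C_M\sigma^\alpha|x-y|/\kappa$ in absolute value, which proves the claim.

Hence $\tilde u\in\mathcal F^{2\lambda}$ once $D$ is large in terms of $M$ and $\lambda$. The functions $u$ and $\tilde u$ differ by at most $C_M\sigma^s$, and only on boundary layers of $Q$-measure at most $CD^{-1/2}$. This gives the stated distance. By Eq. 3,

$$\sqrt{V(\mathcal C)}\le\sqrt{V(\mathcal F^{2\lambda})}+C_MLD^{-1/4}\sigma^s.\tag{17}$$

*Step 4: Choosing the parameters.* Apply Lemma 3 about the constant function $1/2$, first as in Result 1 and then with $u=1/(1+2\lambda)$. This gives

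$$V(\mathcal F^{2\lambda})\le(1+12B/k)\,c\big(1/(1+2\lambda)\big)\,R_n(\mathcal F).\tag{18}$$

The Lipschitz property of $\sqrt\rho$ gives

$$\sqrt{\mathcal R(T,f)}\le\sqrt{\rho(g)}+CL\gamma\sigma^s.\tag{19}$$

Choose $k$ large and $\lambda$ small so that the factor in Eq. 18 is at most $1+\varepsilon/2$. This fixes $L$. Then choose $\gamma$ small, $M$ and $K$ large, and finally $D$ large. The error term in Eq. 16 becomes an arbitrarily small multiple of $\sigma^{2s}$, and those in Eqs. 17 and 19 become arbitrarily small multiples of $\sigma^s$, uniformly in $f$ and $n$. Since $\sigma^{2s}\le CR_n(\mathcal F)$, the theorem follows. ∎

## REFERENCES AND NOTES

1. M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**, 120–133 (1980).
2. A. P. Korostelev, An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737–743 (1993).
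3. D. L. Donoho, I. M. Johnstone, Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879–921 (1998).
4. A. Luedtke, M. Carone, N. Simon, O. Sofrygin, Learning to learn from data: Using deep adversarial learning to construct optimal statistical procedures. *Sci. Adv.* **6**, eaaw2140 (2020).
5. W. Nelson, Minimax solution of statistical decision problems by iteration. *Ann. Math. Stat.* **37**, 1643–1657 (1966).
6. P. J. Kempthorne, Numerical specification of discrete least favorable prior distributions. *SIAM J. Sci. Stat. Comput.* **8**, 171–184 (1987).
7. K. Gupta, A. S. Suggala, A. Prasad, P. Netrapalli, P. Ravikumar, Learning minimax estimators via online learning. arXiv:2006.11430 (2020).
8. A. Aradillas Fernández, J. Blanchet, J. L. Montiel Olea, C. Qiu, J. Stoye, L. Tan, Epsilon-minimax and epsilon-maximin solutions of statistical decision problems. arXiv:2509.08107 (2025).
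9. J. L. Montiel Olea, E. Zubova, Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent. arXiv:2607.05350 (2026).
10. H. Qiu, A. Luedtke, Adversarial meta-learning of Gamma-minimax estimators that leverage prior knowledge. arXiv:2012.05465 (2020).
11. F. Komaki, Bayesian predictive densities based on latent information priors. *J. Stat. Plan. Inference* **141**, 3705–3715 (2011).
12. Y. Fogel, M. Feder, Universal batch learning with log-loss, in *IEEE International Symposium on Information Theory* (2018).
13. S. Vituri, M. Feder, Universal batch learning under the misspecification setting. arXiv:2405.07252 (2024); Misspecified universal learning. arXiv:2605.10282 (2026).
14. S. Arimoto, An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory* **18**, 14–20 (1972).
15. R. E. Blahut, Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory* **18**, 460–473 (1972).
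16. Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599 (1999).
17. A. Juditsky, P. Rigollet, A. B. Tsybakov, Learning by mirror averaging. *Ann. Statist.* **36**, 2183–2206 (2008).
18. M. G. Low, Renormalizing upper and lower bounds for integrated risk in the white noise model. *Ann. Statist.* **21**, 577–589 (1993).
19. I. M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models* (book draft, 2019), chap. 8.
20. S. Verdú, Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* **56**, 3712–3720 (2010).
21. T. Weissman, The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. *IEEE Trans. Inf. Theory* **56**, 4256–4273 (2010).
22. A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**, 3–86 (1959).
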